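\documentclass[12pt, letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{setspace}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{example*}{Running Example}

\title{Head Starts and Hiring in Noisy Tournaments:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
A manager hires a coworker and then competes with him for a share of their joint output. Xiao and Zaman (2026) show that, when performance evaluation is noisy enough, the principal's best head start leads the manager to hire the strongest candidate. Under a further condition on the effort response, the smallest such head start is optimal. I give a shorter proof, which indexes outcomes by the manager's expected lead instead of by her head start. Efforts then solve one scalar equation, and every head start that leads to a weaker hire is beaten by a single benchmark, at which neither agent works less and the manager works more. The argument needs no quasiconcavity or comparative statics of the hiring decision. It rests on explicit bounds on the noise density, which hold when the variance is large.
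\end{abstract}

\begin{quote}
\emph{``If each of us hires people who are smaller than we are, we shall become a company of dwarfs.''}

\hfill ---David Ogilvy, \emph{Ogilvy on Advertising}
\end{quote}

\section{Introduction}

The employee best placed to judge a job candidate is often the one who will later be ranked against him. She then has a reason to pass over the best applicant \citep{Carmichael1988,Lazear1995,FriebelRaith2004}. \citet{XZ} bring this conflict into the tournament model of \citet{LazearRosen1981}. A manager picks her rival's ability, the winner receives a share of total output, and the principal can tilt the ranking by giving the manager a head start. Their main result, Proposition~1 of their paper, assumes that the noise has large variance and says that the optimal head start induces the manager to hire the strongest candidate. If total effort falls with any further head start, the optimum is the threshold at which she begins to do so.

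Their proof, the only earlier one I know of, follows the equilibrium as the head start rises. It differentiates the two effort conditions and shows that the manager's payoff is quasiconcave in the ability she chooses. It then differentiates a second system, which includes her hiring condition, to show that output rises while that choice is interior.

This paper compares each head start below the threshold directly with the threshold. The useful variable is the manager's \emph{lead}: her effort plus her head start, less her rival's effort. The lead fixes her chance of winning. At a given lead, a stronger rival means a larger prize and thus a larger loss from falling behind. Hence, if the manager settles for a weaker rival at some lead, she would also want to weaken the strongest rival at that lead. This places every weaker hire below one critical lead, and the first-order conditions show that efforts there are lower than at the critical lead.

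The proof never tracks how the hiring decision moves with the head start, and it handles interior and boundary hires together. It yields the full statement of Xiao and Zaman's Proposition~1, including existence and uniqueness of equilibrium in the tournament, under explicit inequalities that their large-variance assumption implies. I do not rederive their other comparative statics or their extensions. For completeness, Section~\ref{sec:payout} also proves their formula for the optimal contract with uniform noise and quadratic costs, under their parameter restrictions.

The model and the results are due to \citet{XZ}, as are the bound on efforts and the envelope formula for the hiring decision, both of which I prove again. Two ideas come from elsewhere in contest theory. \citet{FuWu2020} design biased lottery contests by working with equilibrium winning probabilities and recovering the biases afterwards, and indexing by the lead is the analogous step here. Reducing equilibrium to one equation in total effort is in the spirit of \citet{CornesHartley2005}. What this paper adds is the direct comparison with the critical lead. On prizes that depend on output, see \citet{GershkovLiSchweinzer2009}; on the gains from biasing a contest, see \citet{DrugovRyvkin2017}.

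\section{The Model}

\subsection{Setup}

The model is that of \citet{XZ}. Abilities lie in $\Theta=[\underline\theta,\bar\theta]$, where $0<\underline\theta<\bar\theta$. Knowing the manager's ability $\theta_m\in\Theta$, the principal sets a payout ratio $\alpha\in(0,1)$ and a head start $h\in[-\bar H,\bar H]$, which may be negative. The manager (she) picks the ability $\theta_n\in\Theta$ of the new hire (he). The two then choose efforts $e_m,e_n\geq0$ simultaneously. Write
\[
S=e_m+e_n,\qquad x=e_m-e_n+h
\]
for expected total output and the manager's lead. Expected payoffs are
\[
u_m=\alpha G(x)S-\frac{c(e_m)}{\theta_m},\qquad
u_n=\alpha\,[1-G(x)]\,S-\frac{c(e_n)}{\theta_n},
\]
and the principal earns $(1-\alpha)S$. The solution concept is subgame-perfect equilibrium in pure strategies.

Here $G(x)=F(x/\sigma)$ is the distribution of the difference between the agents' performance shocks, and $\sigma^2$ is its variance. Its density $g$ is symmetric about zero, unimodal, and continuously differentiable on its support. The cost $c$ is twice continuously differentiable, with $c(0)=c'(0)=0$, $c''>0$, and $\lim_{e\to\infty}c'(e)>2\bar\theta$.

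Average cost $c(e)/e$ rises strictly from $0$ to $\lim c'$, so a unique $\bar e>0$ satisfies $c(\bar e)=2\bar\theta\bar e$. By convexity, $c'(\bar e)>2\bar\theta$. Let
\[
\lambda=\frac{\bar\theta}{\min_{[0,\bar e]}c''},\qquad X=[-\bar H-\bar e,\ \bar H+\bar e].
\]
Xiao and Zaman take the bound $\bar H$ and the variance to be sufficiently large. The next assumption says how large.

\begin{assumption}\label{as}
We have $\bar H\geq\bar e$, the density $g$ is positive and continuously differentiable on a neighborhood of $X$, and on $X$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\lambda g\leq 1/8$ and $2\bar e\lambda|g'|\leq 1/8$;
\item $2\bar e g\leq\min\{1/2,\ \bar\theta/\underline\theta-1\}$;
\item $(G/g)'>2\lambda g$.
\end{enumerate}
\end{assumption}

For any $F$ and any $\bar H\geq\bar e$, the assumption holds once $\sigma$ is large. To see this, let $f=F'$, so that $f(0)>0$ and $f'(0)=0$. As $\sigma\to\infty$, the functions $g$, $g'$, and $g'/g^2=f'(x/\sigma)/f(x/\sigma)^2$ tend to zero uniformly on $X$. In particular $(G/g)'=1-Gg'/g^2\to1$.

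Assumption~\ref{as} is in force until Section~\ref{sec:payout}. Until then $\alpha$ is fixed, and I write $\theta$ for $\theta_n$.

\subsection{Tournament Stage}

The first-order conditions for effort are
\begin{equation}\label{foc}
c'(e_m)=\alpha\theta_m\,[Sg(x)+G(x)],\qquad
c'(e_n)=\alpha\theta\,[Sg(x)+1-G(x)].
\end{equation}
The head start enters only through $x$. We can therefore treat $x$ as a parameter, solve \eqref{foc} with $S=e_m+e_n$, and afterwards read off the head start that produces this lead.

\begin{lemma}\label{lem:lead}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item For each $(x,\theta)\in X\times\Theta$, system \eqref{foc} has a unique solution $e_m(x,\theta),e_n(x,\theta)$ in $(0,\bar e)$. It is continuously differentiable, and the total $S(x,\theta)$ is strictly increasing in $\theta$.
\item For each feasible $h$ and each $\theta\in\Theta$, the tournament has a unique pure-strategy equilibrium. Its lead $x(h,\theta)$ is the unique solution in $X$ of
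\[
\eta(x,\theta)\equiv x-e_m(x,\theta)+e_n(x,\theta)=h.
\]
The lead is continuously differentiable, strictly increasing in $h$, and strictly decreasing in $\theta$. At fixed $h$, the new hire's equilibrium effort has a positive derivative in $\theta$.
\end{enumerate}
\end{lemma}

All proofs are in Appendix~\ref{app}.

\subsection{Hiring Stage}

An extra unit of effort by the new hire enlarges the prize, which the manager wins with probability $G$. It also lowers that probability by $g$. Her net gain is $\alpha D$, where
\[
D(x,\theta)=G(x)-S(x,\theta)\,g(x).
\]
This function also appears in the new hire's first-order condition, which reads
\begin{equation}\label{focn}
c'(e_n)=\alpha\theta\,[1-D(x,\theta)].
\end{equation}

\begin{lemma}\label{lem:hire}
At each feasible $h$ the manager has an optimal hire. Let $\theta$ be any optimal hire, with lead $x$ and effort $e_n$.
\begin{enumerate}[label=(\roman*),nosep]
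\item If $\theta>\underline\theta$, then $D(x,\theta)\geq0$.
\item If $\theta<\bar\theta$, then $D(x,\bar\theta)<0$.
\item In all cases, $c'(e_n)\leq\alpha\bar\theta$.
\end{enumerate}
\end{lemma}

Part (ii) is the key observation. Whichever weaker candidate is hired, the resulting lead must make the single function $D(\cdot,\bar\theta)$ negative.

\section{Optimal Head Start}

Let $x_0=x(-\bar H,\bar\theta)$. By Lemma~\ref{lem:lead} this is the smallest equilibrium lead, and $x_0<-\bar H+\bar e\leq0$. For $x\geq0$ we have $D(x,\bar\theta)\geq0$, because $G(x)\geq1/2\geq Sg(x)$ by Assumption~\ref{as}(b). So we may define the \emph{critical lead} and its head start by
\begin{equation}\label{crit}
\bar x=\min\bigl\{z\in[x_0,0]:\ D(x,\bar\theta)\geq0\text{ for all }x\in X\text{ with }x\geq z\bigr\},
\qquad \bar h=\eta(\bar x,\bar\theta).
\end{equation}
This head start is feasible, since $-\bar H=\eta(x_0,\bar\theta)\leq\bar h<\bar x+\bar e\leq\bar H$. The case $\bar h=-\bar H$ is allowed.

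\begin{proposition}[Xiao and Zaman]\label{prop:main}
Suppose Assumption~\ref{as} holds, fix $\alpha\in(0,1)$, and consider head starts $h\in[-\bar H,\bar H]$.
\begin{enumerate}[label=(\roman*)]
\item If $h\geq\bar h$, then $\bar\theta$ is the manager's unique optimal hire. If $h<\bar h$, then $\bar\theta$ is not an optimal hire.
\item If $h<\bar h$, then after any optimal hire the manager works strictly less, and the new hire weakly less, than under $\bar h$. An optimal head start exists, and every optimal head start induces the manager to hire $\bar\theta$.
\item Suppose that, for every $h>\bar h$, the equilibrium with $\theta_n=\bar\theta$ satisfies
\begin{equation}\label{cond}
S\,\frac{g'(x)}{g(x)}\leq
\frac{c''(e_m)/\theta_m-c''(e_n)/\bar\theta}{c''(e_m)/\theta_m+c''(e_n)/\bar\theta}.
\end{equation}
Then $\bar h$ is optimal. If the inequality is always strict, it is the only optimal head start.
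\end{enumerate}
\end{proposition}

Part (ii) rests on two comparisons. By Lemma~\ref{lem:hire}(iii), the manager never lets the new hire's marginal cost exceed $\alpha\bar\theta$, and an interior threshold attains this ceiling. Below the threshold she is also further behind, which lowers her own return to effort.

\begin{example*}[Uniform--Quadratic]
Let $G$ be uniform on $[-M/2,M/2]$ and let $c(e)=e^2/2$. Inside the support, $D=0$ means $S=x+M/2$, that is, $h=2e_n-M/2$. By \eqref{focn} it also means $e_n=\alpha\bar\theta$ for the strongest candidate. This gives Xiao and Zaman's threshold $2\alpha\bar\theta-M/2$. Since $X$ need not lie inside the support, Section~\ref{sec:payout} treats this example separately.
\end{example*}

\begin{remark}[Order of limits]\label{rem:normal}
If $\bar H$ is held fixed and $\sigma\to\infty$, then $D\to1/2$ uniformly, and eventually every feasible head start induces $\bar\theta$. Assumption~\ref{as} also reaches cases with an interior threshold. With normal noise, parts (a) and (b) hold on the whole line for large $\sigma$. So does (c): with $z=x/\sigma$, we have $F(z)/f(z)=\int_0^\infty e^{zt-t^2/2}\,dt$, and hence
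\[
\frac{(G/g)'(x)}{\sigma g(x)}=\sqrt{2\pi}\int_0^\infty t\,e^{(z+t)^2/2-t^2}\,dt\geq\sqrt{\pi/2}>1.
\]
One value of $\sigma$ therefore serves for all $\bar H\geq\bar e$. For $x\leq0$, \eqref{foc} gives $S(x,\bar\theta)\geq(c')^{-1}(\alpha\bar\theta/2)$, while $G/g\to0$ as $x\to-\infty$. Thus $D(x_0,\bar\theta)<0$, and $\bar h>-\bar H$, when $\bar H$ is large. Condition \eqref{cond} remains a separate hypothesis in this case.
\end{remark}

\section{Optimal Payout Ratio}\label{sec:payout}

Now drop Assumption~\ref{as} and let the principal choose $\alpha$ as well, in the setting of the running example. The following is Proposition~2 of \citet{XZ}.

\begin{proposition}[Xiao and Zaman]\label{prop:unif}
Let $G$ be uniform on $[-M/2,M/2]$ with $M>(1+\sqrt2)\bar\theta$, and let $c(e)=e^2/2$. Put
\[
\alpha^*=\Bigl(1+\sqrt{1-2\theta_m/M}\Bigr)^{-1},\qquad h^*=2\alpha^*\bar\theta-M/2,
\]
and assume $|h^*|\leq\bar H$. Among contracts under which the tournament has a pure-strategy equilibrium for every $\theta_n\in\Theta$, the contract $(\alpha^*,h^*)$ is optimal, and uniquely so if $\theta_m<\bar\theta$. It induces the manager to hire $\bar\theta$ and yields profit $(\alpha^*)^2\bar\theta$.
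\end{proposition}

The proof is independent of Proposition~\ref{prop:main}. It condenses the argument of Xiao and Zaman's Appendix~B for the winner-take-all case, and the treatment of corner equilibria is theirs. The ceiling on the new hire's effort is again what matters: here the manager wants him to exert exactly $(M/2+h)/2$.

\section{Conclusion}

Under the noise bounds of Assumption~\ref{as}, the optimal head start can be located without following the manager's hiring decision. Weaker candidates are hired only at leads below a critical value, and every such outcome yields less output than the critical one. Condition \eqref{cond} is needed only to rule out still larger head starts.

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app}

Subscripts $x$ and $\theta$ on $S$, $D$, and $\eta$ denote partial derivatives. Write
\[
\lambda_i=\frac{\alpha\theta_i}{c''(e_i)}\in(0,\lambda],\qquad \Lambda=\lambda_m+\lambda_n,
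\]
so that $\Lambda g\leq1/4$ by Assumption~\ref{as}(a).

\subsection{Proof of Lemma~\ref{lem:lead}}

\begin{proof}
(i) With $\varphi=(c')^{-1}$, system \eqref{foc} is equivalent to the scalar equation
\[
S=\varphi\bigl(\alpha\theta_m[Sg+G]\bigr)+\varphi\bigl(\alpha\theta[Sg+1-G]\bigr).
\]
For $S\in[0,2\bar e]$ we have $Sg\leq1/2$, so both arguments of $\varphi$ are below $2\bar\theta<c'(\bar e)$. The right side therefore lies in $(0,2\bar e)$, and its slope in $S$ is $\Lambda g\leq1/4$. Hence there is a unique solution, and both efforts lie in $(0,\bar e)$. The right side has a positive derivative in $\theta$, so the implicit function theorem gives continuous differentiability and $S_\theta>0$.

(ii) We first bound the derivatives. Differentiating \eqref{foc} in $x$ gives
\begin{equation}\label{dx}
\partial_xe_m=\lambda_m(gS_x+Sg'+g),\qquad \partial_xe_n=\lambda_n(gS_x+Sg'-g).
\end{equation}
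If $\mu=\max_i|\partial_xe_i|$, Assumption~\ref{as}(a) yields $\mu\leq(2\mu+2)/8$, so $\mu\leq1/3$. Also $\partial_\theta e_m=\lambda_mgS_\theta\in(0,S_\theta/8]$, so $0<\partial_\theta e_m<\partial_\theta e_n$. Therefore
\begin{equation}\label{eta}
\eta_x\geq1/3,\qquad 0<\eta_\theta<\partial_\theta e_n.
\end{equation}

Next, an effort $e\geq\bar e$ that is at least as large as the rival's earns at most $2\alpha e-c(e)/\bar\theta<0$, whereas zero effort earns at least zero. So equilibrium efforts are below $\bar e$, and so are best replies to efforts below $\bar e$. On $[0,\bar e)^2$ the lead is interior to $X$. There each agent's marginal payoff is positive at zero effort, and its derivative in own effort is at most $2g+2\bar e|g'|-1/\lambda<0$. The equilibria are thus exactly the solutions of \eqref{foc} with $x=e_m-e_n+h$, that is, the solutions of $\eta(x,\theta)=h$ in $X$.

Since $|\eta-x|<\bar e$ and $\eta_x>0$, there is exactly one such solution. By \eqref{eta}, it satisfies $\partial x/\partial h>0$ and $\partial x/\partial\theta=-\eta_\theta/\eta_x\in(-3\,\partial_\theta e_n,\,0)$. Finally, because $|\partial_xe_n|\leq1/3$,
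\[
\frac{de_n}{d\theta}=\partial_\theta e_n+\partial_xe_n\,\frac{\partial x}{\partial\theta}>0.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hire}}

\begin{proof}
The manager's equilibrium payoff is continuously differentiable in $\theta$, so it has a maximizer on $\Theta$. Since $\partial u_m/\partial e_m=0$, its derivative is $\alpha D\,de_n/d\theta$, which has the sign of $D$ by Lemma~\ref{lem:lead}(ii). At a maximizer, then, $D(x,\theta)\geq0$ if $\theta>\underline\theta$, and $D(x,\theta)\leq0$ if $\theta<\bar\theta$. The first statement is (i). The second gives (ii), because $S(x,\bar\theta)>S(x,\theta)$ implies $D(x,\bar\theta)<D(x,\theta)$.

For (iii), use \eqref{focn}. If $\theta>\underline\theta$, then $1-D\leq1$. If $\theta=\underline\theta$, then $1-D\leq1+2\bar eg\leq\bar\theta/\underline\theta$ by Assumption~\ref{as}(b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

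\begin{proof}
\emph{Step 1: every $h\geq\bar h$ induces $\bar\theta$.} By Lemma~\ref{lem:hire}(ii) and \eqref{crit}, an optimal hire $\theta<\bar\theta$ has lead $x<\bar x$. If $h\geq\bar h$, however, every hire has lead $x(h,\theta)\geq x(\bar h,\bar\theta)=\bar x$.

\emph{Step 2: every $h<\bar h$ yields less effort than $\bar h$.} Let $(e_m,e_n,S,x)$ be the outcome after an optimal hire at a feasible $h<\bar h$, and let $(\hat e_m,\hat e_n,\hat S,\bar x)$ be the outcome at $\bar h$. We have $x<\bar x$: by Step~1 if the hire is below $\bar\theta$, and by monotonicity in $h$ otherwise. In particular $\bar x>x_0$, so minimality in \eqref{crit} gives $D(\bar x,\bar\theta)=0$. By \eqref{focn} and Lemma~\ref{lem:hire}(iii),
\[
c'(e_n)\leq\alpha\bar\theta=c'(\hat e_n),\qquad\text{so}\qquad e_n\leq\hat e_n.
\]
Since $x<\bar x\leq0$, we have $G(x)<G(\bar x)$ and, by unimodality, $g(x)\leq g(\bar x)$. If $e_m\geq\hat e_m$, the manager's condition in \eqref{foc} would give
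\[
\frac{e_m-\hat e_m}{\lambda}\leq\frac{c'(e_m)-c'(\hat e_m)}{\alpha\theta_m}
<(S-\hat S)\,g(\bar x)\leq(e_m-\hat e_m)\,g(\bar x),
\]
contradicting $\lambda g<1$. Hence $e_m<\hat e_m$.

On $[\bar h,\bar H]$, output is the continuous function $S(x(h,\bar\theta),\bar\theta)$. So an optimal head start exists, and every optimum lies in this interval. This proves (ii).

\emph{Step 3: beyond $\bar h$.} Set $\theta=\bar\theta$ and add the two equations in \eqref{dx}:
\begin{equation}\label{Sx}
(1-\Lambda g)\,S_x=\Lambda Sg'+(\lambda_m-\lambda_n)\,g.
\end{equation}
Thus $S_x\leq0$ if and only if $Sg'/g\leq(\lambda_n-\lambda_m)/\Lambda$, which is \eqref{cond}. The same holds with strict inequalities. Since the lead is strictly increasing in $h$, (iii) follows.

\emph{Step 4: no $h<\bar h$ induces $\bar\theta$.} Keep $\theta=\bar\theta$. Substituting \eqref{Sx} into $D_x=g-Sg'-gS_x$ gives
\[
(1-\Lambda g)\,D_x=g-Sg'-2\lambda_mg^2.
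\]
At a zero of $D$ we have $S=G/g$, so the right side equals $g\,[(G/g)'-2\lambda_mg]$, which is positive by Assumption~\ref{as}(c). Hence $D(\cdot,\bar\theta)$ has at most one zero and is negative to the left of it. If a feasible $h<\bar h$ exists, that zero is $\bar x$, by Step~2. Then $D(x(h,\bar\theta),\bar\theta)<0$, and Lemma~\ref{lem:hire}(i) shows that $\bar\theta$ is not an optimal hire. With Step~1, this proves (i).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unif}}

\begin{proof}
Let $k_m=M/2+h$, $k_n=M/2-h$, and $r_i=\alpha\theta_i/(M-2\alpha\theta_i)$. Agent $i$, facing $j$, wins with probability $q_i=(k_i+e_i-e_j)/M$, truncated to $[0,1]$. When $q_i\in[0,1]$,
\begin{equation}\label{sep}
u_i=\frac{\alpha}{M}\bigl[e_i(k_i+e_i)+e_j(k_i-e_j)\bigr]-\frac{e_i^2}{2\theta_i}.
\end{equation}

\emph{Equilibria.} If both agents win with positive probability, efforts are positive, and \eqref{sep} gives $e_i=r_ik_i$ with $k_i>0$. Call such an equilibrium \emph{interior}. Otherwise some agent $i$ loses surely, so $e_i=0$ and $e_j>0$. We cannot have $q_i=0$, since $i$'s marginal payoff would then be positive. So $q_i<0$, and $e_j=\alpha\theta_j>k_i$. Call this a \emph{corner}.

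An interior equilibrium $(e_i,e_j)$ cannot coexist with a corner in which $i$ loses. If it did, then $0<k_i<\alpha\theta_j$, and so
\[
e_j=r_j(M-k_i)>\alpha\theta_j,\qquad e_i=r_ik_i<\frac{\bar\theta^2}{M-2\bar\theta}<M.
\]
Lowering the rival's effort from $e_j$ to $\alpha\theta_j$ would keep $q_i$ in $(0,1)$ and strictly raise \eqref{sep} from a nonnegative value. Thus $e_i$ would be a profitable deviation from the corner. By continuity of payoffs, a limit of corners with the same loser is a corner. Hence, if the equilibrium is interior at $\theta_n$, it is interior at all nearby abilities.

\emph{Upper bound.} I claim that equilibrium output is at most $\bar S=\alpha\bar\theta M/(M-2\alpha\theta_m)$. At a corner, $S\leq\alpha\bar\theta<\bar S$. At an interior equilibrium with $\theta_n=\underline\theta$, we have $r_n\leq r_m$, so $S\leq r_mM=\bar S\theta_m/\bar\theta$. At an interior equilibrium with $\theta_n>\underline\theta$, a slightly weaker hire lowers $e_n$ and leaves $e_m$ unchanged. By \eqref{sep}, optimal hiring then requires $e_n\leq k_m/2$. With $\bar r=\alpha\bar\theta/(M-2\alpha\bar\theta)\geq r_m$, we obtain
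\[
S\leq r_mk_m+\min\{k_m/2,\ \bar r\,(M-k_m)\}.
\]
The right side rises in $k_m$ up to $k_m=2\alpha\bar\theta$, where it equals $\bar S$, and weakly falls afterwards. This proves the claim. If $\theta_m<\bar\theta$, then $\bar r>r_m$, and $S=\bar S$ requires $k_m=2\alpha\bar\theta$. Profit is therefore at most
\[
(1-\alpha)\bar S=\bar\theta\left[(\alpha^*)^2-\frac{(\alpha-\alpha^*)^2}{1-2\alpha\theta_m/M}\right]\leq(\alpha^*)^2\bar\theta,
\]
with equality in the last step only at $\alpha=\alpha^*$.

\emph{Attainment.} Take $(\alpha,h)=(\alpha^*,h^*)$, so that $k_m=2\alpha\bar\theta$. The bound on $M$ gives $\alpha<1/\sqrt2$, and hence $k_n=M-2\alpha\bar\theta>\bar\theta$. For every $\theta_n$, the efforts $e_i=r_ik_i$ satisfy
\[
e_n\leq\alpha\bar\theta<k_m,\qquad e_m=\frac{2\alpha^2\bar\theta\theta_m}{M-2\alpha\theta_m}<\bar\theta<k_n.
\]
So $q_i>0$ whatever effort $i$ chooses. Agent $i$'s payoff is then at most the right side of \eqref{sep}, which is strictly concave in own effort and peaks at $r_ik_i$, where the two agree. These efforts thus form an interior equilibrium, which is the only equilibrium. By \eqref{sep}, the manager's best choice is $e_n=k_m/2=\alpha\bar\theta$, and only $\theta_n=\bar\theta$ delivers it. Output is then $\bar S$, so the bound is attained.
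\end{proof}

\singlespacing
\end{document}
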